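\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PSPACE}{\textup{PSPACE}}
\newcommand{\AND}{\textup{\textsf{AND}}}
\newcommand{\OR}{\textup{\textsf{OR}}}

\title{Multi-robot motion planning of discs in a polygon with holes\\ is PSPACE-hard: a proof by counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{multi-robot motion planning} one asks whether a set of robots can travel between two given configurations without hitting an obstacle or each other.
Brocken et al.\ showed that three variants of this question are \PSPACE-hard for unlabeled discs of radii $1$ and $1/2$ in a polygon with holes.
We give a short proof of their theorem.
Our domain consists of axis-parallel corridors and small square pegs, and a single pigeonhole argument verifies all gadgets at once.
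The smaller radius plays no active role, so the proof also recovers the theorem of Abrahamsen et al.\ on unlabeled unit discs in a polygon with holes.
\end{abstract}

\section{Introduction}
Robots that share a cramped workspace have to make way for one another, and it can be hard to tell whether they can reach their destinations at all.
In the \emph{labeled} form of this problem every robot has a destination of its own.
In the \emph{unlabeled} form the robots are interchangeable, and it only matters that all destinations end up occupied.
The \emph{$k$-color} form of Solovey and Halperin~\cite{SH14} lies between the two: there are $k$ classes, and robots are interchangeable within a class.

This paper concerns $k$-color Disc-Robot Motion Planning, $k$-DRMP, in which a class consists of the discs of one radius.
The difficulty in a hardness proof is that discs move continuously.
A gadget that works in its intended positions may fail when many discs are halfway between such positions.
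We show that counting is enough to rule this out.

\paragraph{Related work.}
Unlabeled unit discs can be routed in polynomial time under suitable separation assumptions on the start and target positions; see~\cite{ABHS15} for simple polygons and~\cite{FFG26} for domains with holes, where distance from the obstacles is also assumed.

On the negative side, Hopcroft, Schwartz and Sharir~\cite{HSS84} proved \PSPACE-hardness for labeled rectangles, and Spirakis and Yap~\cite{SY84} proved strong NP-hardness for discs of several sizes.
Many later results rest on the \emph{nondeterministic constraint logic} (NCL) of Hearn and Demaine~\cite{HD05}, among them the hardness for unlabeled unit squares~\cite{SH16}.

Brocken, van der Heijden, Kostitsyna, Lo-Wong and Surtel~\cite{BHKLS} reduced NCL to $2$-DRMP with radii $1$ and $1/2$.
In their gadgets small discs slide along circular arcs and pass motion from one large disc to the next.
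They analyze two transmission components, chains of these, and two node mechanisms, and finally approximate the arcs by polygonal chains.
Abrahamsen et al.~\cite{A25} then showed, again from NCL, that reconfiguring unit discs in a polygon with holes is already \PSPACE-hard.
Recently Zhang, Kamiyama and Yoshiwatari~\cite{ZKY26} proved \PSPACE-completeness of a discrete relative, in which discs move one at a time along whole edges of a given embedded graph.

\paragraph{Contribution.}
We reprove the theorem of~\cite{BHKLS} for all three of its problem variants, with the same radii, in a rectilinear polygon with holes.
We use two outside results: the hardness of planar NCL, and the existence of orthogonal grid drawings.

The construction has one building block, a tree of corridors so full of robots that some robot is always pushed into one of its ends.
Edges, \AND\ nodes and \OR\ nodes are all made of such trees, and the analysis rests on the two inequalities
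\[
17^2+10^2<20^2 \qquad\text{and}\qquad 14^2+14^2<20^2 .
\]
There are no curved walls to approximate, no case analysis of individual gadgets, no `protected' \OR\ nodes, and no rescheduling of simultaneous motions.

The proof also works for a single radius.
That conclusion is due to~\cite{A25}, and we do not use it.
Their polygon prevents discs from trading places, and so also settles the labeled problem, which we do not treat.
We let robots travel around bends and through branchings, which is why neither needs a special design.
(We compare with the stated results and properties of their disc construction, not with its individual gadgets.)

Several ideas are borrowed.
Groups of positions that each hold a token, with conflicts between the groups, come from the sliding-token reductions of~\cite{HD05,BC09}.
Orthogonal wires of discs with one vacancy, whose end positions overlap those of other gadgets, appear in the discrete setting of~\cite{ZKY26}.
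The splitting of an \AND\ node into two clauses, and a counting argument with reference regions for squares, appear in~\cite{A25}.
What we add is a peg where wires meet and a bend just before each end of a wire.
Together they make the count survive arbitrary continuous motion.

Section~\ref{sec:prelim} defines the problems and recalls NCL.
Section~\ref{sec:gadgets} describes the gadgets, Section~\ref{sec:correct} verifies them, and Section~\ref{sec:reduction} completes the proof.

\section{Problem statement and preliminaries}\label{sec:prelim}
Let $P$ be a closed polygonal domain, possibly with holes.
The \emph{position} of a disc robot is its center, and it is \emph{valid} if the disc is contained in $P$.
A \emph{configuration} specifies a set of positions for each class.
It is \emph{valid} if all positions are valid and the discs have disjoint interiors.
A \emph{motion} moves the robots continuously and simultaneously during the time interval $[0,1]$, through valid configurations only.
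As in~\cite{BHKLS}, we are given $P$, the radii and a valid configuration $\mathcal S$, and consider three questions.
\begin{description}
\item[Multi-to-multi $k$-DRMP] Does some motion lead from $\mathcal S$ to a given valid configuration $\mathcal T$?
\item[Multi-to-single $k$-DRMP] Does some motion from $\mathcal S$ bring a robot to a given point $t\in P$?
\item[Multi-to-single-in-class $k$-DRMP] Does some motion from $\mathcal S$ bring a robot of a given class to a given point $t\in P$?
\end{description}

\subsection{Nondeterministic constraint logic}
A \emph{constraint graph} $G$ is a cubic graph with weighted edges.
Each node is either an \OR\ node, with incident weights $2,2,2$, or an \AND\ node, with incident weights $2,1,1$.
A \emph{state} is an orientation of $G$, and it is \emph{valid} if every node has incoming weight at least $2$.
One valid state is \emph{reachable} from another if it can be obtained by flipping one edge at a time, passing through valid states only.
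\begin{description}
\item[State-to-state] Given valid states $\sigma_1$ and $\sigma_2$, is $\sigma_2$ reachable from $\sigma_1$?
\item[State-to-edge] Given a valid state $\sigma_1$ and an edge $e$, is a state with $e$ reversed reachable from $\sigma_1$?
\end{description}

\begin{theorem}[{Hearn and Demaine~\cite[Theorems 9 and 12]{HD05}}]\label{thm:ncl}
State-to-state and state-to-edge are \PSPACE-complete for simple, planar, $3$-connected constraint graphs.
\end{theorem}

We express validity by \emph{clauses}, which are sets of edges at a node.
An \OR\ node has one clause, consisting of its three edges.
An \AND\ node with weight-$2$ edge $h$ and weight-$1$ edges $a,b$ has the two clauses $\{h,a\}$ and $\{h,b\}$.
A state is valid exactly when every clause contains an edge directed into the node of that clause.

\section{From NCL to $2$-DRMP}
Let $G$ be as in Theorem~\ref{thm:ncl}, with $n$ nodes.
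In polynomial time one can compute a planar \emph{orthogonal drawing} of $G$ on an $O(n)\times O(n)$ integer grid, in which nodes are grid points and edges follow grid lines~\cite{Kant96}.

To keep all coordinates integral we scale the robots by $10$.
Until the last step of the proof, \emph{all robots have radius $10$}.
Two of them overlap exactly when their centers are less than $20$ apart.

\subsection{Gadgets}\label{sec:gadgets}
For every node $v$ and incident edge $e$ we place a point $J(v,e)$, called a \emph{junction}.
For every edge and every clause we draw a rectilinear tree, called its \emph{track}.
The track of an edge $e=uv$ is a path from $J(u,e)$ to $J(v,e)$.
The track of a clause $C$ at $v$ has the leaves $J(v,e)$ with $e\in C$.
Different tracks meet only at junctions.

\paragraph{\AND\ and \OR\ gadgets.}
A node gadget has the three junctions $(-80,0)$, $(0,0)$ and $(80,0)$; see Figure~\ref{fig:gadgets}.
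Let $A$ be the polygonal path
\[
(-80,0),\ (-111,0),\ (-111,40),\ (-31,40),\ (-31,0),\ (0,0).
\]
The two clause tracks of an \AND\ gadget are $A$ and its mirror image in the $y$-axis.
The one clause track of an \OR\ gadget is the union of $A$ and its translate by $(80,0)$.
In both gadgets, the edge track at the junction $(x,0)$ begins with the \emph{lead}
\[
(x,0),\ (x,-31),\ (x+40,-31),\ (x+40,-231).
\]
The \emph{frame} of the gadget is the axis-parallel square of side $400$ centered at $(40,-31)$.
The leads end on its bottom side, the middle lead at the midpoint.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=0.025cm,y=0.025cm]
\clip (-130,-62) rectangle (140,60);
\fill[black!30] (-130,-62) rectangle (140,60);
\begin{scope}[white,line width=0.5cm,line cap=rect,line join=miter]
\draw (-80,0)--(-111,0)--(-111,40)--(-31,40)--(-31,0)--(0,0);
\draw (80,0)--(111,0)--(111,40)--(31,40)--(31,0)--(0,0);
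\foreach \x in {-80,0,80} {\draw (\x,0)--(\x,-31)--(\x+40,-31)--(\x+40,-70);}
\end{scope}
\foreach \s in {-1,1} {
 \foreach \x/\y in {91/0,111/0,111/20,111/40,91/40,71/40,51/40,31/40,31/20,31/0}
  {\draw[fill=orange!45] (\s*\x,\y) circle (0.25cm);}}
\foreach \x in {-80,0,80} {
 \foreach \u/\y in {0/-31,20/-31,40/-31,40/-51}
  {\draw[fill=blue!25] (\x+\u,\y) circle (0.25cm);}
 \fill (\x-1,-1) rectangle (\x+1,1);}
\draw[fill=blue!25] (0,-11) circle (0.25cm);
\end{tikzpicture}
\qquad
\begin{tikzpicture}[x=0.025cm,y=0.025cm]
\clip (-130,-62) rectangle (140,60);
\fill[black!30] (-130,-62) rectangle (140,60);
\begin{scope}[white,line width=0.5cm,line cap=rect,line join=miter]
\draw (-80,0)--(-111,0)--(-111,40)--(-31,40)--(-31,0)--(0,0);
\draw (-31,40)--(49,40)--(49,0)--(80,0);
\foreach \x in {-80,0,80} {\draw (\x,0)--(\x,-31)--(\x+40,-31)--(\x+40,-70);}
\end{scope}
\foreach \x/\y in {-91/0,-111/0,-111/20,-31/0,-31/20,49/0,49/20}
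 {\draw[fill=orange!45] (\x,\y) circle (0.25cm);}
\foreach \x in {-111,-91,-71,-51,-31,-11,9,29,49}
 {\draw[fill=orange!45] (\x,40) circle (0.25cm);}
\foreach \x in {-80,0,80} {
 \foreach \u/\y in {0/-31,20/-31,40/-31,40/-51}
  {\draw[fill=blue!25] (\x+\u,\y) circle (0.25cm);}
 \fill (\x-1,-1) rectangle (\x+1,1);}
\foreach \x in {0,80} {\draw[fill=blue!25] (\x,-11) circle (0.25cm);}
\end{tikzpicture}
\caption{Left: an \AND\ gadget with only the middle edge directed outwards.
Right: an \OR\ gadget with only the left edge directed inwards.
Robots on clause tracks are orange, robots on edge tracks are blue, and the black dots are the pegs.}
\label{fig:gadgets}
\end{figure}

\paragraph{Connecting the gadgets.}
Scale the orthogonal drawing by $500$, and erase it inside the square of side $400$ centered at each node.
The three incident edges now end at the midpoints of three sides of this square.
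Insert the gadget of the node with this square as its frame, rotated so that the middle lead meets an edge of weight $2$.
Prolong the two outer leads along the frame, away from the middle lead, until each meets an edge.
They run in opposite directions, so they meet different edges and do not meet each other.
This completes the tracks and determines which junction belongs to which edge.

Cut the tracks at their bends and branch points into \emph{segments}.
A segment that ends at a junction is an \emph{arm}, and its point at distance $11$ from the junction is a \emph{terminal}.
The analysis of the tracks uses only the following properties.
\begin{enumerate}
\item[(P1)] Every segment is longer than $20$, and segments without a common endpoint are more than $20$ apart in the $L_\infty$-distance.
\item[(P2)] Every arm has length $31$, and its other end is a bend, called an \emph{elbow}.
A junction has one arm of an edge track and, perpendicular to it, one arm or two opposite arms of clause tracks.
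\item[(P3)] The terminals, bends and branch points of any one track lie in a translate of $20\mathbb Z^2$.
\end{enumerate}
Properties (P1) and (P2) can be read off the coordinates: the lengths and distances in (P1) are at least $31$, different frames are at least $100$ apart, and outside the frames the tracks follow a grid of spacing $500$.
For (P3), the lattice is $(9,0)+20\mathbb Z^2$ for $A$ and its translate, and $(11,0)+20\mathbb Z^2$ for the mirror image, in gadget coordinates.
For an edge track it is the lattice containing the centers of all frames.

The points of a track that belong to its lattice are its \emph{sites}.
The sites other than terminals are \emph{inner} sites.

\paragraph{The domain.}
Let $Q(p)$ be the closed axis-parallel square of side $20$ centered at $p$.
The \emph{corridor} of a segment is the union of the squares $Q(p)$ over its points $p$.
The domain $P$ is the union of all corridors, minus an open axis-parallel $2\times2$ square, the \emph{peg}, centered at each junction.
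It is a connected rectilinear polygon with holes.
By (P1), two corridors meet only if their segments share an endpoint $b$, and then they meet exactly in $Q(b)$.

\paragraph{The robots.}
In a \emph{selection}, every track selects one of its junctions.
The selection is \emph{admissible} if no junction is selected by both an edge track and a clause track.
The \emph{configuration of a selection} has a robot on every inner site and one more robot per track, on the terminal of that track at the selected junction.
Our first lemma provides the intended motions.

\begin{lemma}\label{lem:move}
The configuration of an admissible selection is valid.
If two admissible selections differ in only one track, then some motion leads from the configuration of one to that of the other.
\end{lemma}

Our second lemma controls all other motions.
In an arbitrary configuration, say that a track \emph{claims} its junction $J$ if some robot is centered on the arm of that track at $J$, at distance at most $14$ from $J$.

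\begin{lemma}\label{lem:claim}
At every moment of a motion that starts in the configuration of an admissible selection,
\begin{enumerate}
\item[(a)] every track claims at least one of its junctions, and
\item[(b)] no junction is claimed by both an edge track and a clause track.
\end{enumerate}
\end{lemma}

We prove the lemmas in Section~\ref{sec:correct}, and derive the main theorem from them in Section~\ref{sec:reduction}.

\begin{theorem}\label{thm:main}
For two classes of unlabeled disc robots, of radii $1$ and $1/2$, in a polygon with holes, each of multi-to-multi, multi-to-single and multi-to-single-in-class $k$-DRMP is \PSPACE-hard.
This holds even if the polygon is rectilinear and all coordinates are multiples of $1/10$ of polynomial magnitude.
The same is true for a single class of radius $1$.
\end{theorem}

\subsection{Correctness of the gadgets}\label{sec:correct}

\paragraph{Intended motions.}
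A track changes its selection by shifting a row of robots by one site.

\begin{proof}[Proof of Lemma~\ref{lem:move}]
Let $s_0,\dots,s_m$ be the sites on the path from the old terminal to the new terminal in the track that changes.
All but $s_m$ are occupied.
For $i=m-1,\dots,0$ in turn, slide the robot on $s_i$ to $s_{i+1}$.
We check validity at every moment.
The same check applies to the configuration of a single admissible selection.

Every center lies on a track, at $L_\infty$-distance at least $11$ from all junctions, so every disc is contained in $P$.
Consider two robots, at $p$ and $q$.
At most one is moving, so we may assume that $q$ is a site.
If both are on the same track, then $p$ is another lattice point or lies on a lattice edge not incident to $q$, and so $|p-q|\ge20$.

Suppose they are on different tracks and $|p-q|<20$.
By (P1) they lie on two arms at a common junction $J$.
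These arms are not opposite, as $11+11>20$.
So they are perpendicular, and one belongs to an edge track and the other to a clause track.
Both robots are then less than $20$ from $J$.
But a robot comes this close to $J$ only if its track selects $J$ before or after the change.
Since only one track changes, one of the two selections is not admissible, a contradiction.
\end{proof}

\paragraph{Arbitrary motions.}
We first determine where a single robot can be.

\begin{lemma}\label{lem:free}
No valid position lies in $Q(J)$ for a junction $J$.
Every valid position $p$ lies on a track or satisfies $\|p-b\|_1\le10$ for a bend or branch point $b$.
\end{lemma}
\begin{proof}
A valid position $p$ is at distance at least $10$ from the boundary of $P$.
If $p$ lies in a corridor but in neither of its two end squares, then it is between two walls that are $20$ apart, and hence on the track.

Otherwise $p\in Q(b)$ for an endpoint $b$ of a segment.
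All four corners of $Q(b)$ are on the boundary of $P$, and the nearest one has $L_1$-distance $20-\|p-b\|_1$ from $p$.
This is at least its Euclidean distance from $p$, so $\|p-b\|_1\le10$.
In particular the disc contains $b$.
Hence $b$ is not a junction, because junctions lie inside pegs.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=0.07cm,y=0.07cm]
\fill[black!30] (-47,-47) rectangle (30,30);
\fill[white] (-41,-10) rectangle (10,10);
\fill[white] (-41,-10) rectangle (-21,30);
\fill[white] (-10,-41) rectangle (10,10);
\fill[white] (-10,-41) rectangle (30,-21);
\draw[fill=orange!45] (-31,0)--(-14,0)--(-31,10)--cycle;
\draw[fill=orange!45] (-31,10)--(-21,20)--(-31,30)--(-41,20)--cycle;
\draw[fill=blue!25] (0,-31)--(0,-14)--(10,-31)--cycle;
\draw[fill=blue!25] (10,-31)--(20,-21)--(30,-31)--(20,-41)--cycle;
\draw[dashed] (-31,30)--(-31,0);
\draw[dashed] (0,-31)--(30,-31);
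\draw[very thick,red] (-14,0)--(0,0)--(0,-14);
\fill (-1,-1) rectangle (1,1);
\foreach \x/\y in {-31/0,-31/20,0/-31,20/-31} {\fill (\x,\y) circle (1.5pt);}
\node[above right] at (0,0) {\small $J$};
\node[above] at (-7,0) {\scriptsize $14$};
\node[below] at (-22.5,0) {\scriptsize $17$};
\node[left] at (-31,5) {\scriptsize $10$};
\end{tikzpicture}
\caption{Inner sites and their cells near a junction $J$.
Each cell holds at most one center.
A track claims $J$ when a center lies on the red part of its arm.}
\label{fig:cells}
\end{figure}

\begin{proof}[Proof of Lemma~\ref{lem:claim}]
For (b), the two centers would lie on perpendicular arms.
They are distinct, since $J$ is not a valid position, and their distance is at most $\sqrt{14^2+14^2}<20$.
This is impossible.

For (a), let $F(\tau)$ be the set of valid positions in the corridors of a track $\tau$.
These sets are closed and cover all valid positions.
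They are pairwise disjoint by Lemma~\ref{lem:free}, since corridors of different tracks meet only in squares $Q(J)$.
So no robot ever leaves its set $F(\tau)$.
If $\tau$ has $N$ inner sites, then $F(\tau)$ always contains $N+1$ centers.

Give each inner site $s$ of $\tau$ a \emph{cell}, as in Figure~\ref{fig:cells}.
\begin{itemize}
\item If $s$ is an elbow, its cell is the closed triangle with a right angle at $s$, a leg of length $17$ along the arm, and a leg of length $10$ along the other segment.
\item Otherwise its cell is the diamond $\{p:\|p-s\|_1\le10\}$ without its top and right corners.
\end{itemize}
The triangle has diameter $\sqrt{17^2+10^2}<20$.
The diamond has diameter $20$, attained only by opposite corners.
So each cell contains at most one center, and some center $p\in F(\tau)$ lies in none of the $N$ cells.
We show that $p$ claims a junction.

Suppose that $p$ is not on $\tau$.
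By Lemma~\ref{lem:free}, $\|p-b\|_1\le 10$ for a bend or branch point $b$ of $\tau$.
Each corner of this diamond is on $\tau$ or on a wall, so $p$ is not a corner.
Thus, if $b$ is not an elbow, $p$ is in the cell of $b$.
If $b$ is an elbow, the two outer walls of the bend confine $p$ to the quadrant spanned by the two segments at $b$, and again $p$ is in the cell of $b$.
Hence $p$ is on $\tau$.

The part of $\tau$ between two consecutive inner sites is covered by their cells; its midpoint belongs to the cell of the upper or right one.
So $p$ is on an arm.
As it is outside the cell of the elbow, its distance from the junction is less than $31-17=14$.
\end{proof}

\subsection{Reduction}\label{sec:reduction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A selection \emph{represents} a valid state $\sigma$ if every edge track selects the junction at the tail of its edge, and every clause track selects the junction of an edge directed into its node.
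Every valid state has such a selection, and every such selection is admissible.
Let $\mathcal S$ be the configuration of a selection representing the initial state $\sigma_1$.
The tracks have polynomial total length, so $P$ and $\mathcal S$ can be computed in polynomial time.

\medskip\noindent\emph{From flips to motions.}
We show that if $\sigma$ is reachable from $\sigma_1$, then the configuration of every selection representing $\sigma$ can be reached from $\mathcal S$.
By Lemma~\ref{lem:move} we can pass between any two selections representing the same state, changing one clause track at a time.
Now let $\sigma$ and $\sigma'$ be valid states that differ in one edge $e$, whose head in $\sigma$ is $v$.
Let the clauses at $v$ select edges that are incoming in $\sigma'$, and let all other clauses select edges that are incoming in $\sigma$.
No clause selects $e$, so these choices suit both states.
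We obtain selections representing $\sigma$ and $\sigma'$ that differ only in the track of $e$, and Lemma~\ref{lem:move} applies again.

\medskip\noindent\emph{From motions to flips.}
Consider any motion starting in $\mathcal S$.
Say that a state \emph{fits} at a given moment if every edge track claims the junction at the tail of its edge.
By Lemma~\ref{lem:claim}(a), some state fits at every moment.
We show that every state that ever fits is reachable from $\sigma_1$.

A fitting state is valid.
Indeed, the track of any clause at a node $v$ claims some junction $J(v,e)$.
By Lemma~\ref{lem:claim}(b) the track of $e$ does not claim it, so $v$ is the head of $e$.

Two states that fit at the same moment are reachable from each other.
Indeed, flip the edges on which they differ one by one.
Every intermediate state fits too, and is therefore valid.

Claiming a junction is a closed condition, so the moments at which a given state fits form a closed set.
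Let $U$ be the union of these sets over the states reachable from $\sigma_1$, and let $U'$ be their union over all other states.
There are finitely many states, so $U$ and $U'$ are closed.
They cover $[0,1]$, they are disjoint by the previous paragraph, and $0\in U$.
Since $[0,1]$ is connected, $U'$ is empty.

\medskip\noindent\emph{The three problems.}
For a state-to-state instance, let $\mathcal T$ be the configuration of a selection representing $\sigma_2$.
If $\sigma_2$ is reachable, then some motion leads from $\mathcal S$ to $\mathcal T$.
Conversely, $\sigma_2$ fits at the end of any such motion, and so is reachable.

For a state-to-edge instance, let $v$ be the head of the given edge $e$ in $\sigma_1$, and let $t$ be the terminal of the track of $e$ at $J(v,e)$.
If a state with $e$ reversed is reachable, we can move to a configuration representing it, and there $t$ is occupied.
Conversely, when a robot is at $t$, the track of $e$ claims $J(v,e)$.
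Then some state in which $v$ is the tail of $e$ fits, and this state is reachable.
By Theorem~\ref{thm:ncl}, all three problems are \PSPACE-hard for one class.

\medskip\noindent\emph{The second class.}
In the coordinates of one node gadget, add to $P$ the square $[-5,5]\times[15,25]$ and the passage $[-1,1]\times[10,15]$.
Put a robot of radius $5$ at $(0,20)$, in both $\mathcal S$ and $\mathcal T$.
Its center cannot enter the passage, so it cannot reach $t$.
It does not obstruct the motions of Lemma~\ref{lem:move}, which stay in the original domain.
The added region is too narrow to contain a valid position for radius $10$.
It meets the original domain only in the middle of one side of a square $Q(J)$, and of such a square our proofs used only the corners and the peg.
So Lemmas~\ref{lem:free} and~\ref{lem:claim} still hold for the large robots, and the answers to all three problems are unchanged, the given class being the large one.
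Scaling by $1/10$ yields the radii $1$ and $1/2$.
\end{proof}

\paragraph{Remark.}
Brocken et al.\ also state their theorem for obstacles bounded by line segments and circular arcs.
Polygonal obstacles are a special case, so that statement follows as well.

\section{Conclusion}
We have derived the \PSPACE-hardness of motion planning for unlabeled discs, of one radius or of radii $1$ and $1/2$, in a polygon with holes from a single count.
Each track holds one robot more than it has cells, and a robot outside the cells blocks a junction.
The construction relies on holes, both for the pegs and for the faces of the constraint graph, so it says nothing about discs in a simple polygon.

\end{document}
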